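# On the Identifiability of Mixtures of Four or More Sources From Rényi's Quadratic Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing Rényi's quadratic entropy is unreliable for blind source separation (BSS), because the optimum may be a mixture. We ask whether this entropy nevertheless contains the information needed for separation. Consider an invertible real mixture of $K$ independent sources with square-integrable densities, at most one of them Gaussian. We prove that for $K\ge4$ the quadratic entropy of the output, as a function of the demixing vector, determines the mixing matrix up to permutation and scale. No assumption on moments, symmetry or sub/super-Gaussianity is needed. The sources are located through the reflection symmetries of this function. For $K\ge5$ this gives an explicit contrast built from quadratic entropies alone. For $K=3$ the matrix is also determined, except possibly when exactly two sources have characteristic functions of equal modulus up to scale; at most three candidates then remain. For $K=2$ the result is false: the number of candidates is finite, but it can be arbitrarily large.**

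***Index Terms*—Blind source separation, contrast function, Darmois–Skitovich theorem, identifiability, Mellin transform, reflection group, Rényi's entropy.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible real $K\times K$ matrix and the sources $S_1,\dots,S_K$ are independent. If at most one source is Gaussian, the law of $\mathbf X$ determines $\mathbf A$ up to the order and scale of its columns [2]. Many methods use much less than this law. They attach one number to each output $\mathbf{bX}$ and look for row vectors $\mathbf b$ at which it is extremal. This is justified for Shannon's entropy and other superadditive functionals [3], [4]. Rényi's quadratic entropy
$$H_2(Y)=-\log\int p_Y^2$$
was proposed as a substitute, largely because its Parzen estimate is an explicit double sum [5], [6].

Pham, Vrins and Verleysen [1] proved that the substitution is unsafe. For every Rényi exponent other than $0$ and $1$, there are sources at which the criterion is not even locally optimal. They considered several repairs, such as changing the sign of the criterion or testing its second derivatives, and found none satisfactory.

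This raises a more basic question. Call the function $\mathbf b\mapsto H_2(\mathbf{bX})$ the *profile* of the mixture. *Does the profile determine the mixing matrix?* If it does not, no way of processing these entropies can succeed.

The answer depends on the number of sources. We assume square-integrable source densities and at most one Gaussian source.

- For $K\ge4$, the profile determines $\mathbf A$ up to the usual indeterminacies, and also the modulus of the characteristic function of each source (Theorem 2).
- For $K\ge5$, an explicit functional of the profile is a contrast (Theorem 1). Its Parzen version, at any fixed bandwidth, is consistent when the sources have finite variance (Corollary 1).
- For $K=3$, the conclusion of the first item holds outside one configuration, for which we prove only that there are at most three candidates (Theorem 2).
- For $K=2$, arbitrarily many essentially different mixing matrices can share both the profile and the covariance matrix (Theorem 3).

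Section II expresses the profile through characteristic functions. Section III analyzes its symmetries and derives the contrast. Section IV treats $K\le4$, where exceptional symmetries have to be examined. Section V compares the results with earlier work. The longer analytic arguments are in the Appendix.

## II. The Quadratic Entropy of a Mixture

A model $\mathbf X=\mathbf{AS}$ is called *regular* if each source has a square-integrable density. It is *admissible* if, in addition, at most one source is Gaussian. A matrix is *monomial* if it has exactly one nonzero entry in each row and column. A function of the demixing matrix $\mathbf B$ is a *contrast* if its global maximizers are exactly the matrices for which $\mathbf{BA}$ is monomial.

Let $\varphi_i$ be the characteristic function of $S_i$, and put $f_i=|\varphi_i|^2$ and $\mathbf w=\mathbf{bA}$. For a regular model, Plancherel's formula gives
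$$V(\mathbf w):=2\pi e^{-H_2(\mathbf{wS})}=\int_{-\infty}^{\infty}\prod_{i=1}^K f_i(tw_i)\,dt .\tag{1}$$
Away from the origin, $V$ is positive and homogeneous of degree $-1$. It is also continuous: take $tw_i$ as the variable, for some $w_i\neq0$, and use dominated convergence. We call $S_i$ and $S_j$ *similar* if $f_j(t)=f_i(ct)$ for some $c>0$ and all $t$.

Each $f_i$ belongs to the class $\mathcal P$ of nonnegative integrable characteristic functions. Such functions are even and vanish at infinity. With $f\in\mathcal P$ we associate two independent random variables:

- $T$, with density $f/\int f$;
- $D$, with characteristic function $f$.

Both have bounded densities, and $T',D'$ denote independent copies. The characteristic function $f^\circ$ of $T$ is again in $\mathcal P$, and replacing $f$ by $f^\circ$ exchanges $T$ and $D$. We call $f$ Gaussian if $f(t)=e^{-ct^2}$.

We use two classical results [7]. By Cramér's theorem, $f_i$ is Gaussian only if $S_i$ is. By the Darmois–Skitovich theorem, if two linear forms in independent variables are independent, then every variable occurring in both is Gaussian. Now $f(x+y)f(x-y)$ is proportional to the density of $\frac12(T+T',T-T')$, so
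$$f(x+y)f(x-y)=h_1(x)h_2(y)\ \text{ a.e.}\quad\Longrightarrow\quad f\text{ is Gaussian}.\tag{2}$$

The Mellin transforms of a function on the line, and of a function along a ray, are written
$$\mathcal Mf(s)=\int_0^\infty t^{s-1}f(t)\,dt,\qquad \mathcal MF(s;\mathbf x)=\int_0^\infty t^{s-1}F(t\mathbf x)\,dt .$$
For $f\in\mathcal P$, $\mathcal Mf$ is finite and positive on $(0,1]$. Recall that a positive measure is determined by its Mellin transform on any open set of real exponents where it is finite.

If $\Phi\ge0$, $U(\mathbf x)=\int_0^\infty\Phi(t\mathbf x)\,dt$ and $a_1+\dots+a_n=1$, the substitution $\mathbf y=t(1,x_2,\dots,x_n)$ gives
$$\int_{\mathbb R_+^{n-1}}U(1,x_2,\dots,x_n)\prod_{i\ge2}x_i^{a_i-1}dx_i=\int_{\mathbb R_+^n}\Phi(\mathbf y)\prod_{i\ge1}y_i^{a_i-1}dy_i .\tag{3}$$
In particular, split the coordinates into two nonempty groups, and let $F_1,F_2$ be the corresponding products of the $f_i$. For nonzero $\mathbf x_1,\mathbf x_2$ and $0<s<1$,
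$$\int_0^\infty V(\tau\mathbf x_1,\mathbf x_2)\,\tau^{s-1}d\tau=2\,\mathcal MF_1(s;\mathbf x_1)\,\mathcal MF_2(1-s;\mathbf x_2).\tag{4}$$

## III. On the Symmetries of the Profile

Fix an admissible model, and let $G$ be the group of invertible linear maps of the $\mathbf w$-space that preserve $V$. Since $V$ is continuous and lies between two positive multiples of $1/\|\mathbf w\|$, the group $G$ is compact. It therefore preserves an inner product.

Call a basis a *frame* if $V$ is unchanged when any one coordinate in that basis changes sign. These sign changes belong to $G$, so every frame is orthogonal for the invariant inner product. The standard basis $\mathbf e_1,\dots,\mathbf e_K$ is a frame, because the $f_i$ are even whether or not the sources are symmetric. *We rescale the sources so that this basis is orthonormal.* Thus $G$ consists of orthogonal matrices.

A reflection in $G$ is called a *mirror*. The vectors of a frame are normals of mirrors. If another regular model $\mathbf X'=\mathbf A'\mathbf S'$ has the same profile, the rows of $\mathbf A'^{-1}\mathbf A$ form a frame. We therefore determine the possible mirrors.

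### A. Symmetries That Fix a Source

**Lemma 1:** Let $K\ge3$. If (1) also holds with $g_1,\dots,g_K\in\mathcal P$ in place of $f_1,\dots,f_K$, then $g_i=f_i$ for all $i$. In particular, if a signed permutation preserving $V$ sends $\mathbf e_i$ to $\pm\mathbf e_j$, then $f_i=f_j$. Only regularity is needed here.

*Proof:* Put $h_i=\log(\mathcal Mf_i/\mathcal Mg_i)$. By (3), $\sum h_i(a_i)=0$ whenever the $a_i$ are positive with sum one. Since $K\geq 3$, it follows that $h_i'(a)=h_j'(b)$ whenever $i\ne j$, $a,b>0$ and $a+b<1$. So all the $h_i'$ equal one constant, and $f_i(t)=c_ig_i(ct)$. Setting $t=0$ gives $c_i=1$. The equalities $\int f_i=V(\mathbf e_i)=\int g_i$ give $c=1$. □

**Lemma 2:** An element of $G$ that fixes some $\mathbf e_i$ is a signed permutation.

*Proof:* Take $i=K$. The element has the form $(\mathbf x,w_K)\mapsto(\mathbf{xR},w_K)$ with $\mathbf R$ orthogonal. Let $F(\mathbf x)=\prod_{j<K}f_j(x_j)$. By (4), $\mathcal MF(s;\mathbf x)=\mathcal MF(s;\mathbf{xR})$ for $0<s<1$, and hence $F(\mathbf x)=F(\mathbf{xR})$.

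The function $F$ is the characteristic function of a vector $\mathbf D$ with independent components, at most one of them Gaussian. We have shown that $\mathbf{RD}$ has the same law. By the Darmois–Skitovich theorem, all columns of $\mathbf R$ but at most one have a single nonzero entry. Orthogonality gives the same for the remaining column. □

### B. The Possible Mirrors

We need one consequence of the classification of finite reflection groups [10, Ch. 1–2]. In an irreducible group of rank at least three, a product of two reflections has order at most five. Indeed, the two reflections lie in a conjugate of a standard parabolic subgroup of rank two, and the labels of the Coxeter graph are at most five. Hence unit normals of distinct reflections in such a group satisfy
$$\langle\mathbf n,\mathbf n'\rangle^2\in\Big\{0,\ \tfrac14,\ \tfrac12,\ \tfrac{3-\sqrt5}8,\ \tfrac{3+\sqrt5}8\Big\}.\tag{5}$$

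**Lemma 3:** Let $K\ge3$. Up to the order and signs of the coordinates, the unit normal of a mirror is one of the following:

(a) $(1,0,\dots,0)$;

(b) $(1,1,0,\dots,0)/\sqrt2$;

(c) $(1,1,1,1)/2$, with $K=4$;

(d) $(1,1,\sqrt2)/2$, with $K=3$.

*Proof:* First, $G$ is finite. Otherwise its Lie algebra contains a skew matrix $\mathbf L$ with some $L_{ij}\ne0$. Average $\varepsilon_i\varepsilon_j\,\boldsymbol\varepsilon\mathbf L\boldsymbol\varepsilon$ over the diagonal sign matrices $\boldsymbol\varepsilon$. Only the entries $(i,j)$ and $(j,i)$ survive, so $G$ contains all rotations of the $(i,j)$ plane. They fix a third basis vector, which contradicts Lemma 2.

Let $\mathbf n$ be the unit normal of a mirror. If some $n_i=0$, the mirror is a signed permutation by Lemma 2, and we are in case (a) or (b).

Suppose that no $n_i$ vanishes. A subspace invariant under all sign changes is a coordinate subspace. A subspace invariant under our mirror contains $\mathbf n$ or is orthogonal to it. So the group generated by the mirrors is irreducible, and each $n_i^2$ is a nonzero number in (5). Since $\sum n_i^2=1$, the two irrational values occur equally often. Their sum is $3/4$. This leaves (c), (d), and the case $K=3$ with squared coordinates $\frac14,\frac{3-\sqrt5}8,\frac{3+\sqrt5}8$.

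In that last case the mirrors generate the icosahedral group. Each orthogonal triple of its mirrors is permuted cyclically by one of its rotations. Lemma 1 then gives $f_1=f_2=f_3$, so the exchange of $w_1$ and $w_2$ is a mirror. But the icosahedral group has no two mirrors at angle $\pi/4$. □

Suppose that a frame contains only vectors of types (a) and (b). Up to scaling, it then consists of vectors $\mathbf e_j$ and of *pairs* $\mathbf e_j+\mathbf e_k,\ \mathbf e_j-\mathbf e_k$, on disjoint sets of indices. For a pair, Lemma 1 gives $f_j=f_k$. Conversely, two similar sources do give a frame with a pair. The pairs must therefore be excluded by another test.

### C. A Contrast for Five or More Sources

For an invertible $\mathbf B$, let $\mathbf U$ be a random unit row vector whose density on the sphere is proportional to
$$e^{-H_2(\mathbf{uBX})}\prod_{i=1}^K|u_i|^{1/K-1}.$$
Write $\mathcal L$ for the law, $\|\cdot\|$ for the total variation norm, and $\sigma_i$ for the sign change of the $i$th coordinate. Define
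$$\Delta(\mathbf B)=\sum_i\big\|\mathcal L(\mathbf U)-\mathcal L(\sigma_i\mathbf U)\big\|+\sum_{\substack{i,j,k,l\\ \text{distinct}}}\Big\|\mathcal L\Big(\frac{U_i}{U_k},\frac{U_j}{U_l}\Big)-\mathcal L\Big(\frac{U_i}{U_k}\Big)\otimes\mathcal L\Big(\frac{U_j}{U_l}\Big)\Big\|.\tag{6}$$
This quantity depends on $\mathbf X$ only through its profile.

By (1) and integration in polar coordinates, $\mathbf U$ is distributed as $\boldsymbol\xi/\|\boldsymbol\xi\|$, where $\boldsymbol\xi$ has density proportional to
$$\prod_{j=1}^K f_j\big((\boldsymbol\xi\mathbf{BA})_j\big)\prod_{i=1}^K|\xi_i|^{1/K-1}.\tag{7}$$
Permuting or rescaling the rows of $\mathbf B$ only permutes or rescales the $\xi_i$, so it leaves $\Delta$ unchanged.

**Theorem 1:** For every admissible model with $K\ge5$, $\Delta(\mathbf B)=0$ if and only if $\mathbf{BA}$ is monomial. Thus $-\Delta$ is a contrast.

*Proof:* If $\mathbf{BA}$ is monomial, the $\xi_i$ are independent and symmetric by (7), so $\Delta(\mathbf B)=0$. This direction holds for every regular model.

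Suppose that $\Delta(\mathbf B)=0$. The first sum in (6) vanishes and $V$ is continuous, so the rows of $\mathbf{BA}$ form a frame. By Lemma 3, after rescaling, they are basis vectors and pairs. By (7), $\boldsymbol\xi$ splits accordingly into independent blocks of size one or two.

Assume that rows 1 and 2 form a pair, whose two sources have the common function $f$. The density of $(\xi_1,\xi_2)$ is proportional to
$$f(x+y)f(x-y)\,|xy|^{1/K-1}.$$
At least three rows remain, so there are indices $k,l\ge3$ in different blocks. For real $\alpha,\beta$ near zero, the following expectations are finite, and
$$E\,|\xi_1/\xi_k|^\alpha|\xi_2/\xi_l|^\beta=E\big[|\xi_1|^\alpha|\xi_2|^\beta\big]\,E|\xi_k|^{-\alpha}\,E|\xi_l|^{-\beta}.$$
The two ratios are independent by (6). Hence $E[|\xi_1|^\alpha|\xi_2|^\beta]=E|\xi_1|^\alpha E|\xi_2|^\beta$, and $|\xi_1|,|\xi_2|$ are independent. The density above is even in each variable, so it is a product. By (2), both sources of the pair are Gaussian, a contradiction. □

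The contrast can be estimated without letting a bandwidth tend to zero. Given observations $\mathbf X(1),\dots,\mathbf X(n)$ with sample covariance $\hat{\mathbf C}$, fix $h>0$ and put
$$\hat H(\mathbf b)=-\log\frac1{n^2}\sum_{p,q=1}^n\kappa_{\mathbf b}\big(\mathbf{bX}(p)-\mathbf{bX}(q)\big),$$
where $\kappa_{\mathbf b}$ is the centered Gaussian density with variance $2h^2\,\mathbf b\hat{\mathbf C}\mathbf b^T$. Define $\hat\Delta$ by (6), with $\hat H(\mathbf{uB})$ in place of $H_2(\mathbf{uBX})$.

**Corollary 1:** Let $K\ge5$, and let the sources have unit variance, with at most one Gaussian. They need not have densities. Let the observations be i.i.d., and let $\hat{\mathbf B}$ minimize $\hat\Delta$ subject to $\mathbf B\hat{\mathbf C}\mathbf B^T=\mathbf I$. Then the distance from $\hat{\mathbf B}\mathbf A$ to the set of signed permutations tends to zero almost surely.

*Proof:* If $\hat\varphi$ is the empirical characteristic function, then
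$$2\pi e^{-\hat H(\mathbf b)}=\int|\hat\varphi(t\mathbf b)|^2e^{-h^2t^2\mathbf b\hat{\mathbf C}\mathbf b^T}dt.$$
Almost surely, $\hat{\mathbf C}\to\mathbf{AA}^T$ and $\hat\varphi$ converges locally uniformly. So $\hat H$ converges, locally uniformly away from zero, to the profile of $\mathbf A(\mathbf S+h\mathbf Z)$, where $\mathbf Z$ is an independent standard Gaussian vector. This model is admissible.

Expression (6) is continuous under uniform convergence of the profile on the sphere. Hence $\hat\Delta$ converges locally uniformly to the continuous function $\Delta$ of that model. The matrices $(\mathbf A^{-1}\hat{\mathbf C}\mathbf A^{-T})^{-1/2}\mathbf A^{-1}$ are feasible and tend to $\mathbf A^{-1}$, so $\hat\Delta(\hat{\mathbf B})\to0$. Every limit point $\mathbf B$ of the bounded sequence $\hat{\mathbf B}$ therefore has $\mathbf{BA}$ orthogonal and $\Delta(\mathbf B)=0$. Theorem 1 applies. □

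## IV. Detailed Results for Small Numbers of Sources

### A. Three and Four Sources

With fewer than five sources, the mirrors (c) and (d) must be considered. There may also be too few blocks to exclude a pair as above. The following two lemmas are proved in the Appendix. In both,
$$F(x,y)=f(x+y)f(x-y).$$

**Lemma 4:** Let $f,g\in\mathcal P$, and suppose that for some positive function $\rho$,
$$\int_0^\infty t^{s-1}g(tx)g(ty)\,dt=\rho(s)\int_0^\infty t^{s-1}F(tx,ty)\,dt\tag{8}$$
for all $(x,y)\ne0$ and $0<s<1$. Then $f$ is Gaussian.

**Lemma 5:** Let $f\in\mathcal P$. If
$$U(\mathbf x)=\int_{-\infty}^\infty F(tx_1,tx_2)\,F(tx_3,tx_4)\,dt$$
is invariant under the exchange of $x_2$ and $x_3$, then $f$ is Gaussian.

*Remark 1:* Lemma 4 depends on the positivity of the Fourier transforms. Identity (8) holds when $g(t)=e^{-|t|}$ and $f$ is the indicator of $[-1,1]$, since $|x|+|y|=\max(|x+y|,|x-y|)$.

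We can now prove the main result.

**Theorem 2:** Let $\mathbf X=\mathbf{AS}$ be admissible, let $\mathbf X'=\mathbf A'\mathbf S'$ be regular, and suppose that $H_2(\mathbf{bX})=H_2(\mathbf{bX}')$ for all $\mathbf b\ne0$.

1) Suppose that $K\ge4$, or that $K=3$ and the sources $S_i$ are either all similar or pairwise not similar. Then $\mathbf A'^{-1}\mathbf A$ is monomial. When $\mathbf S'$ is permuted and rescaled so that $\mathbf A'=\mathbf A$, the characteristic functions of $S_i'$ and $S_i$ have the same modulus.

2) In the remaining case with $K=3$, there are at most three possibilities for $\mathbf A'$, up to the order and scale of its columns.

*Proof:* The statement on moduli follows from the statement on matrices and Lemma 1. If $K\ge5$, the two models have the same function $\Delta$. It vanishes at $\mathbf A'^{-1}$, and Theorem 1 gives the result.

Let $K\in\{3,4\}$. Rescale $\mathbf S'$ so that the rows $\mathbf n_i$ of $\mathbf A'^{-1}\mathbf A$ are orthonormal. Then
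$$V(\mathbf w)=\int\prod_i g_i\big(t\langle\mathbf w,\mathbf n_i\rangle\big)\,dt,\qquad g_i\in\mathcal P.$$

*The frame $(\mathbf n_i)$ contains no pair.* Suppose that $\mathbf n_{1,2}=(\mathbf e_1\pm\mathbf e_2)/\sqrt2$. Then $f_1=f_2$. The mirror with normal $\mathbf e_2$ exchanges $\mathbf n_1,\mathbf n_2$ and fixes the other $\mathbf n_i$, so $g_1=g_2$ by Lemma 1. Apply (4) to both models, with $\mathbf x_1=(x+y,x-y)$ and a fixed $\mathbf x_2\neq0$. This gives (8) with $f=f_1$ and $g(t)=g_1(\sqrt2\,t)$. By Lemma 4, $S_1$ and $S_2$ are Gaussian, a contradiction.

*There is no mirror of type (c).* Otherwise, conjugation by sign changes shows that all vectors $(\pm1,\pm1,\pm1,\pm1)$ are normals of mirrors. The product of the mirrors with normals $(1,1,1,1)$ and $(1,1,-1,-1)$ is
$$\mathbf w\mapsto-(w_2,w_1,w_4,w_3).$$
Applying Lemma 1 to this and the analogous products shows that all the $f_i$ equal one function $f$. Then $V(x_1+x_2,x_1-x_2,x_3+x_4,x_3-x_4)$ is the function $U$ of Lemma 5. The exchange of $x_2$ and $x_3$ is the mirror with normal $(1,-1,-1,-1)$. So all four sources are Gaussian, a contradiction.

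By Lemma 3, $\mathbf A'^{-1}\mathbf A$ is thus monomial unless $K=3$ and there is a mirror of type (d), say with normal $\mathbf n=(1,1,\sqrt2)/2$.

*The case of a mirror of type (d).* This mirror maps $\mathbf e_3$ to $-(\mathbf e_1+\mathbf e_2)/\sqrt2$, which is therefore also the normal of a mirror. Hence $f_1=f_2$.

Suppose that $f_3(t)=f_1(ct)$. Then $\mathbf w\mapsto(cw_3,w_2,w_1/c)$ belongs to $G$, so $c=1$ and $(\mathbf e_1-\mathbf e_3)/\sqrt2$ is the normal of a mirror. Its squared inner product with $\mathbf n$ is $(3-2\sqrt2)/8$, contrary to (5). So exactly two sources are similar, which proves 1).

Since $S_3$ is similar to neither of the other sources, the only possible normals are
$$\mathbf e_1,\quad\mathbf e_2,\quad\mathbf e_3,\quad(1,\pm1,0),\quad(\pm1,\pm1,\sqrt2).$$
These nine directions form four orthogonal triples. One triple contains a pair and has been excluded. This proves 2). □

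In particular, if $K\ge4$ and the sources of an admissible model are known to be symmetric about zero with analytic characteristic functions, the profile determines the whole law of $\mathbf X$.

### B. Two Sources

**Theorem 3:** Let $K=2$.

1) The profile of an admissible model is compatible with only finitely many mixing matrices of regular models, up to the order and scale of the columns.

2) For every integer $m\ge3$ there are independent centered sources of unit variance, with smooth positive densities and exactly one of them Gaussian, such that $\mathbf S$ and its rotations by multiples of $\pi/m$ all have the same profile.

*Proof:* 1) It suffices to show that $G$ is finite. Otherwise it contains all rotations, and $V(\mathbf w)=c/\|\mathbf w\|$. Let $T_i,D_i$ be associated with $f_i$, all independent. By (1), $T_1D_2$ and $T_2D_1$ have the characteristic function $(1+t^2)^{-1/2}$, which is that of a product of two independent standard Gaussian variables.

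Hence $f_1$ and $f_2$ are tame in the sense of Appendix A. As shown there, the functions $E_i(s)=\mathcal Mf_i(s)/\Gamma(s/2)$ are then entire of order at most one. By (4), $E_1(s)E_2(1-s)$ is a nonzero constant. So the $E_i$ have no zeros, and they are exponentials by Hadamard's theorem. Thus both $f_i$ are Gaussian, a contradiction.

2) Let $S_2$ be standard Gaussian, so that $f_2(t)=e^{-t^2}$. Let $\Pi$ be the even polynomial with $\Pi(\sin\theta)=\sin^4m\theta$. It has degree $4m$ and is divisible by $x^4$. For $\delta>0$ put
$$v(x)=1+\alpha\delta^{4m}\Pi(x)+\beta\delta^{8m}\Pi(x)^2=\sum_kv_kx^{2k},\qquad P(t)=\sum_k\frac{\sqrt\pi\,v_k}{\Gamma(k+\frac12)}\,t^{2k}.$$
As $\delta\to0$, only the constant $1$ and the leading terms of $\Pi$ and $\Pi^2$ survive in $P(\tau/\delta)$. Choose the constants $\alpha,\beta$ so that
$$P(\tau/\delta)\to(1+\tau^{4m})^2$$
coefficientwise. If $f_1(t)=e^{-t^2}P(t)$, then $V(\sin\theta,\cos\theta)=\sqrt\pi\,v(\sin\theta)$, which has period $\pi/m$. It remains to find a source with this $f_1$.

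The polynomial $1+\tau^{4m}$ has $m$ roots in each open quadrant. For small $\delta$, let $z_j,z_j'$ be the two roots of $P(\tau/\delta)$ near the $j$th of its roots in the first quadrant. Set
$$Q(\tau)=\prod_{j=1}^m\Big(1-\frac\tau{z_j}\Big)\Big(1+\frac\tau{\bar z_j}\Big)\Big(1-\frac\tau{\bar z_j'}\Big)\Big(1+\frac\tau{z_j'}\Big)=\sum_{k=0}^{4m}q_k(i\tau)^k .$$
The roots of $Q$ are symmetric about the imaginary axis, so the $q_k$ are real. Moreover $|Q(\tau)|^2=P(\tau/\delta)$ for real $\tau$, and $Q\to1+\tau^{4m}$.

Let $\phi$ be the standard Gaussian density and $\mathrm{He}_k$ the monic Hermite polynomials. The function
$$p(x)=\phi(x)\sum_kq_k\delta^k\mathrm{He}_k(x)$$
has Fourier transform $e^{-t^2/2}Q(\delta t)$. In the variable $y=\delta x$, the sum is a polynomial of degree $4m$ that tends coefficientwise to $1+y^{4m}$. So for small $\delta$, $p$ is a positive non-Gaussian probability density with the required $f_1$. Its variance is one because $P(t)=1+O(t^4)$. Centering does not change $f_1$. □

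In this example the non-Gaussian source may lie along any of $m$ lines. Neither the covariance matrix nor the profile distinguishes between them.

## V. Discussion and Comparison With Existing Results

Our results are consistent with [1]. The criteria examined there seek an extremum of the profile, and a source can be a stationary point of the wrong type. The criterion (6) does not use the type of any stationary point. For $K\ge5$ it is therefore a contrast for the generalized Gaussian and triangular sources on which those criteria fail.

The entropic contrasts of [3], [4], and the recent Wasserstein contrasts [16], [17], rest on inequalities for sums of independent variables. For Rényi exponents above one, the required inequality holds for identically distributed Gaussian scale mixtures [14] but fails in general [1], [15]. Theorem 2 needs no such inequality. We know of no earlier identifiability result for arbitrary admissible sources from a single Rényi entropy of order above one.

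If smoothed quadratic entropies are available at *all* bandwidths, Laplace inversion recovers the law of the difference of two independent observations, and identifiability follows from [2]. The profile has one variable fewer, and Theorem 3 shows that it carries strictly less information.

Several ingredients have precedents.

- Passing to differences to obtain sign symmetry is used for scatter matrices in [13].
- Lemma 1 is a form of Kotlarski's lemma [8].
- Reflection groups, including the exceptional one in dimension four, appear in the study of isometries of symmetric norms [11].
- The proof of Theorem 3, part 1), is close to Hedenmalm's Mellin-transform treatment of Beurling's uncertainty principle [12].

The closest characterization theorem known to us is Letac's [9]: three or more independent variables whose direction is uniformly distributed are Gaussian. The argument of Section III gives a Darmois–Skitovich theorem of the same kind, which allows every observation to be multiplied by an unknown positive gain.

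**Proposition 1:** Let $K\ge5$. Let $\mathbf S$ and $\mathbf S'$ each have independent components that are symmetric about zero, with bounded densities and a finite absolute moment of some positive order. Suppose that at most one $S_i$ is Gaussian. If $\mathbf A,\mathbf A'$ are invertible and the directions of $\mathbf{AS}$ and $\mathbf A'\mathbf S'$ have the same law, then $\mathbf A'^{-1}\mathbf A$ is monomial.

*Proof:* Let $G$ now consist of the matrices of determinant $\pm1$ that preserve the law of the direction of $\mathbf S$. This law gives no mass to proper subspaces, so $G$ is compact by Furstenberg's lemma [19, Sec. 3.2]. Rescale the sources as in Section III.

If an element of $G$ fixes $\mathbf e_K$, it preserves the law of $(S_1,\dots,S_{K-1})/|S_K|$. Dividing radial Mellin transforms by that of $1/|S_K|$, we see that it preserves the law of $(S_1,\dots,S_{K-1})$. This gives Lemma 2. It also gives Lemma 3, whose proof for $K\ge5$ uses nothing else.

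Consequently $\mathbf Y=\mathbf A'^{-1}\mathbf{AS}$ splits into independent blocks. Up to scaling, each is a source or a pair $S_j\pm S_k$ with $S_j,S_k$ identically distributed. The ratios of the components of $\mathbf Y$ are distributed as those of $\mathbf S'$. The last step in the proof of Theorem 1, with $\mathbf Y$ in place of $\boldsymbol\xi$, shows that the two members of a pair would be independent. Then $S_j$ and $S_k$ would be Gaussian. So there is no pair. □

## VI. Conclusion

For four or more independent sources with square-integrable densities, at most one of them Gaussian, the quadratic entropies of the outputs determine the mixing matrix. In that range, the failure of quadratic entropy found in [1] comes from treating it as a quantity to be minimized. For two sources the information itself can be missing.

Several questions remain. We do not know whether the threefold ambiguity in Theorem 2, part 2), ever occurs. The contrast (6) is proved only for $K\ge5$ and involves integration over a sphere; we make no claim about its local optima or its computational cost. Finally, the proofs use Plancherel's formula, so they do not cover other Rényi exponents.

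## Appendix

Throughout, $f\in\mathcal P$ and $F(x,y)=f(x+y)f(x-y)$. The letters $c,C$ denote positive constants depending only on the functions considered. Put
$$\Lambda_f(a,b)=\int_0^\infty\!\!\int_0^\infty x^{a-1}y^{b-1}F(x,y)\,dx\,dy .$$
For $0<a,b<1$ this is finite, and
$$\Lambda_f(a,b)=c\,2^{-a-b}\,E\big[|T+T'|^{a-1}|T-T'|^{b-1}\big]=\gamma(a)\gamma(b)\,E\big[|D+D'|^{-a}|D-D'|^{-b}\big],\tag{9}$$
where $\gamma(a)=\Gamma(a)\cos(\pi a/2)$. The first equality is a change of variables. The second is Parseval's formula, since $F$ is the characteristic function of $(D+D',D-D')$. It is justified by writing each negative power as a mixture of Gaussian functions and using Tonelli's theorem. In particular,
$$\Lambda_f(a,b)=c\,2^{-a-b}\gamma(a)\gamma(b)\,\Lambda_{f^\circ}(1-a,1-b).\tag{10}$$

### A. A Factorization Lemma

Call $f$ *tame* if $E|T|^n+E|D|^n\le e^{Cn\log n}$ for all $n\ge2$. Then $f^\circ$ is tame too.

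We first record the resulting growth estimates. Tameness bounds the $L^2$ norms of $t^jf$ and $f^{(j)}$ by $e^{CN\log N}$ for $j\le N$, $N\geq2$. Integration by parts, justified with a cutoff, gives
$$\|t^jf^{(k)}\|_2^2\le\sum_{i\le\min(k,2j)}\binom ki(2j)^i\,\|t^{2j-i}f\|_2\,\|f^{(2k-i)}\|_2 .$$
Hence $f$ is a Schwartz function, and $\|t^jf^{(k)}\|_1\le e^{CN\log N}$ for $j,k\le N$. Integrating by parts $N$ times in each variable,
$$\mathcal E(a,b):=\frac{\Lambda_f(a,b)}{\Gamma(a)\Gamma(b)}=\int_0^\infty\!\!\int_0^\infty\frac{x^{a+N-1}y^{b+N-1}}{\Gamma(a+N)\Gamma(b+N)}\,\partial_x^N\partial_y^NF\,dx\,dy .$$
So $\mathcal E$ is entire on $\mathbb C^2$, and $|\mathcal E|\le e^{CN\log N}$ for $|a|,|b|\le N-1$. Its restriction to any complex line has order at most one.

In the same way, $\mathcal Mf(s)/\Gamma(s)$ is entire of order at most one. Since $f$ is even, the poles of $\mathcal Mf$ are simple and lie among $0,-2,-4,\dots$. Thus $\mathcal Mf(s)/\Gamma(s/2)$ is entire. As a quotient of entire functions of order at most one, it also has order at most one.

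**Lemma 6:** Let $f$ be tame. If $\partial_a\partial_b\log\Lambda_f$ depends only on $a+b$ in the triangle $a,b>0$, $a+b<1$, then $f$ is Gaussian.

*Proof:* We first show that $\mathcal E$ does not vanish identically on any complex line $a+b=s$.

Suppose that it does, with $\operatorname{Re}s>0$. For $0<\operatorname{Re}b<\operatorname{Re}s$,
$$\Lambda_f(s-b,b)=\int_0^\infty y^{b-1}\,\mathcal MF\big(s;(1,y)\big)\,dy .$$
By uniqueness of the Mellin transform, $\mathcal MF(s;(1,y))=0$ for $y>0$. By homogeneity, symmetry and continuity, $\mathcal MF(s;\cdot)$ vanishes everywhere away from the origin. In particular,
$$\int_0^\infty t^{s-1}f(t)f(ty)\,dt=0\qquad(y>0).$$
Taking the Mellin transform in $y$ gives $\mathcal Mf(s-b)\,\mathcal Mf(b)\equiv0$. This is impossible, since both factors are analytic and not identically zero.

If $\operatorname{Re}s\le0$, the analytic continuation of (10) transfers the question to $f^\circ$ and the line $a+b=2-s$. That case has just been treated.

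Now consider $\partial_a\partial_b\log\mathcal E$ on the set where $\mathcal E\ne0$. By analytic continuation it is annihilated by $\partial_a-\partial_b$. On each line $a+b=s$ the zeros of $\mathcal E$ are discrete, so it has a constant value $k(s)$ off these zeros. The function $k$ is analytic near every $s$, hence entire.

Choose an entire $\lambda$ with $\lambda''=k$. Near $(1,1)$, the logarithm of $\mathcal E(a,b)e^{-\lambda(a+b)}$ has zero mixed derivative. Therefore, on all of $\mathbb C^2$,
$$\mathcal E(a,b)\,\mathcal E(1,1)=\mathcal E(a,1)\,\mathcal E(1,b)\,e^{\lambda(a+b)+\lambda(2)-\lambda(a+1)-\lambda(b+1)}.\tag{11}$$
Fix $b>0$. The functions $\mathcal E(\cdot,b)$ and $\mathcal E(\cdot,1)$ have order at most one and the same zeros. By Hadamard's theorem, the exponent in (11) is affine in $a$. Thus $k(a+b)=k(a+1)$ for every $b>0$, and $k$ is a constant.

The exponent in (11) is then $k(a-1)(b-1)$. Setting $b=a$ and using Hadamard's theorem again gives $k=0$. So $\Lambda_f$ is a product of a function of $a$ and a function of $b$. By Mellin uniqueness $F$ is a product as well, and (2) applies. □

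To verify tameness we use the following observation. Let $\nu(n)$ be finite and satisfy
$$\nu(2n)\le C^n\nu(n)^2,\qquad n=1,2,4,\dots\tag{12}$$
Then $n^{-1}\log\nu(n)$ increases by a bounded amount at each doubling, so $\log\nu(n)\le Cn\log n$ for $n=2,4,8,\dots$. In our applications, $\nu(n)$ is a product of two absolute moments, of order $n$ or $n+\frac12$. Each factor is at least $c^n$, so each obeys a bound of the same form. Monotonicity of $L^p$ norms extends it to all orders.

### B. Proof of Lemma 4

*1) All moments of the variables $T$ are finite.* Taking $(x,y)=(1,0)$ and $(1,1)$ in (8), and eliminating $\rho$, gives
$$\mathcal Mf(s)\,\mathcal Mg(s)=2^s\,\mathcal M(f^2)(s)\,\mathcal M(g^2)(s).\tag{13}$$
Let $\mu$ and $\mu'$ be the images under $(t,u)\mapsto tu$ of the finite measures $f(t)g(u)\,dt\,du$ and $f^2(t)g^2(u)\,dt\,du$ on $\mathbb R_+^2$. By (13) and Mellin uniqueness,
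$$\mu(2R,\infty)=2\mu'(R,\infty)\le2\,\mu(R,\infty)\sup_{tu>R}f(t)g(u).$$
The supremum tends to zero as $R\to\infty$. So the tail of $\mu$ decreases faster than any power, and $\mathcal Mf,\mathcal Mg$ are finite for all $s>0$. By analytic continuation, (8) and (13) hold for all $s>0$, with $\rho=\mathcal Mg/\mathcal M(f^2)$.

*2) The Fourier transforms satisfy the same hypothesis.* Let $1<s<2$ and $k\in\mathbb Z$, and use polar coordinates $(r,\theta)$ in the plane. The Fourier transform of $r^{s-2}e^{ik\theta}$ is a nonzero multiple of $r^{-s}e^{ik\theta}$ [18, Ch. IV, Th. 4.1]. By approximation, the corresponding Parseval formula applies to $F$ and to $g\otimes g$, since these functions and their transforms are continuous, bounded and integrable.

Multiply (8) on the unit circle by $e^{ik\theta}$, integrate, and apply this formula. The radial Mellin transforms at $2-s$ of the two Fourier transforms then have proportional Fourier coefficients, with a factor independent of $k$. They are continuous in $\theta$, so they are proportional. This is (8) for the pair $f^\circ(\cdot/2)$, $g^\circ$.

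By step 1), the variables $D$ also have all moments. In particular, $f,g,f^\circ,g^\circ$ are Lipschitz.

*3) Tameness.* Let $m_n=\int_0^\infty t^nf$, and let $L$ be a Lipschitz constant of $f$. For $t>0$,
$$m_{2n}\ge t^{2n}\int_t^\infty f\ge \frac{t^{2n}f(t)^2}{2L}.$$
Therefore $\int_0^\infty t^{2n}f^2\le m_n(2Lm_{2n})^{1/2}$, and likewise for $g$.

Put $\nu(n)=\mathcal Mf(n+1)\,\mathcal Mg(n+1)$. Identity (13) at $s=2n+1$ gives $\nu(2n)\le C\,4^n\nu(n)\,\nu(2n)^{1/2}$, which is (12). The same argument applies to the pair of step 2). Hence $f$ is tame.

*4) Conclusion.* In (8) take $s=a+b$ and $x=1$, multiply by $y^{b-1}$, and integrate over $y>0$. This gives
$$\rho(a+b)\,\Lambda_f(a,b)=\mathcal Mg(a)\,\mathcal Mg(b),$$
so Lemma 6 applies. □

### C. Proof of Lemma 5

*1) Moments of order less than one.* For $0\le\varepsilon\le\frac12$ put
$$\ell(\varepsilon)=\int f(t)f(\varepsilon t)\,dt,\qquad f_\pm(t)=f\big(t(1\pm\varepsilon)/2\big).$$
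The identity $U(x,y,0,0)=U(x,0,y,0)$, at $x=(1+\varepsilon)/2$ and $y=(1-\varepsilon)/2$, reads $\ell(\varepsilon)=\int f_+^2f_-^2$. In particular $\ell(0)=2\int f^4$, so
$$\tfrac12\int(f_+^4+f_-^4)=\frac{\ell(0)}{1-\varepsilon^2}\ge\ell(0).$$
Let $\eta(u)=E\min(1,|uD|)$. Then $|f_+(t)-f_-(t)|\le2\eta(\varepsilon t)$ and $\eta(4u)\le4\eta(u)$. Consequently,
$$\ell(0)-\ell(\varepsilon)\le\tfrac12\int(f_++f_-)^2(f_+-f_-)^2\le C\int f(t)^2\,\eta(\varepsilon t)^2\,dt .$$
Since $f$ vanishes at infinity, $\sup_tf(t)\eta(\varepsilon t)\to0$ as $\varepsilon\to0$. With $W=TD$ we obtain
$$E(1-\cos\varepsilon W)=o\big(E\min(1,\varepsilon|W|)\big).$$
Average over $0<\varepsilon<2/x$. The average of the left side is at least $\frac12P(|W|>x)$. The function $J(x)=E\min(x,|W|)$ has derivative $P(|W|>x)$, so $xJ'(x)=o(J(x))$ as $x\to\infty$.

Hence $J(x)=O(x^\delta)$ for every $\delta>0$. Since $P(|W|>x)\le J(x)/x$, the variable $W$ has finite absolute moments of all orders in $(0,1)$. So do $T$ and $D$.

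*2) Doubling the order.* Write $\Lambda=\Lambda_f$. By (3) and the symmetry of $U$,
$$\Lambda(a_1,a_2)\,\Lambda(a_3,a_4)=\Lambda(a_1,a_3)\,\Lambda(a_2,a_4)\tag{14}$$
for positive $a_i$ with sum one. Let $0<s<\frac12$ and $s'=\frac12-s$. Apply (14) to $(s,s,s',s')$ and to $(s,s',\frac14,\frac14)$, and eliminate $\Lambda(s,s')$:
$$\Lambda(s,s)\,\Lambda(s',s')\,\Lambda(\tfrac14,\tfrac14)^2=\Lambda(s,\tfrac14)^2\,\Lambda(s',\tfrac14)^2 .$$
Use the first form in (9) for the factors containing $s$, and the second form for those containing $s'$. The factors $4^{-s}$ and $\gamma(s')^2$ cancel. With $n=s-1$, we get
$$\begin{aligned}&E|T^2-T'^2|^{n}\;E|D^2-D'^2|^{n+1/2}\\&\qquad=C\left(E\frac{|T+T'|^{n}}{|T-T'|^{3/4}}\;E\frac{|D+D'|^{n+1/2}}{|D-D'|^{1/4}}\right)^2 .\end{aligned}\tag{15}$$
As functions of $n$, both sides are Mellin transforms of positive measures. They are finite and equal for $-1<n<-\frac12$, so the measures coincide. Hence (15) holds for every real $n$, with values in $(0,\infty]$.

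Put $\nu(n)=E|T|^n\,E|D|^{n+1/2}$. The densities of $T$ and $D$ are bounded, so $\sup_tE|t-T'|^{-3/4}$ and $\sup_tE|t-D'|^{-1/4}$ are finite. Using $|x+y|^p\le2^p(|x|^p+|y|^p)$, we see that for $n>0$ the right side of (15) is at most $C^{n+1}\nu(n)^2$.

If $\nu(n)$ is finite, then so is the left side. By Fubini's theorem, $E|T|^{2n}$ and $E|D|^{2n+1}$ are then finite, and hence so is $\nu(2n)$. Step 1) gives $\nu(\frac14)<\infty$. Thus all moments are finite.

For $p\ge1$, Jensen's inequality gives
$$\|T^2\|_p\le\|T^2-T'^2\|_p+ET^2\le C\,\|T^2-T'^2\|_p ,$$
and likewise for $D$. Also $E|D|^{2n+1/2}\,E|D|^{1/2}\le E|D|^{2n+1}$. So (15) implies (12), and $f$ is tame.

*3) Conclusion.* Take logarithms in (14) and apply $(\partial_{a_1}-\partial_{a_3})(\partial_{a_2}-\partial_{a_4})$. Both factors are tangent to the hyperplane $\sum a_i=1$, and their product annihilates the right side. Hence
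$$(\partial_a\partial_b\log\Lambda)(a_1,a_2)=-(\partial_a\partial_b\log\Lambda)(a_3,a_4).$$
Choosing $a_3=a_4=(1-a_1-a_2)/2$ shows that the left side depends only on $a_1+a_2$. Lemma 6 applies. □
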